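# THE TYPICAL SIZE OF THE CONE SPECTRUM OF GAUSSIAN MATRICES RELATIVE TO SYMMETRIC AND SELF-DUAL CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the number of eigenvalues of an $n\times n$ Gaussian matrix relative to a convex cone. Let $K$ be a symmetric cone whose nonpolyhedral irreducible factors have total dimension $m$. For independent standard Gaussian entries and $n\to\infty$, the $K$-spectrum is a single point with probability tending to one if and only if $m/\sqrt n\to\infty$. For symmetric Gaussian matrices, the mean number of unit $K$-eigenvectors tends to one if and only if $m/n^{2/3}\to\infty$. Both sufficiency statements follow from a curvature bound valid for every proper cone. For independent Gaussian entries, we also show that the size of the spectrum is bounded in probability, uniformly over all dimensions and all self-dual cones. In particular, such a matrix typically has a bounded number of Pareto eigenvalues, although the mean number has order $\sqrt n$.

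*Mathematics Subject Classification.* 15A18, 15B52, 60B20, 90C33.

*Key words and phrases.* Cone spectrum, Lorentz eigenvalue, Pareto eigenvalue, random matrix, Kac–Rice formula.

## 1. INTRODUCTION

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed, with nonempty interior), with dual cone $K^*$. The *cone spectrum* $\sigma(A,K)$ of a real matrix $A$ consists of the numbers $\lambda$ for which
$$x\in K,\qquad Ax-\lambda x\in K^*,\qquad \langle x,Ax-\lambda x\rangle=0,\qquad \|x\|=1 \tag{1.1}$$
is solvable. We write $N$ for the number of vectors $x$ that solve (1.1) for some $\lambda$. Since $x$ determines $\lambda$, we have $|\sigma(A,K)|\le N$.

The size of the cone spectrum has mostly been studied in the worst case. For the orthant, whose eigenvalues are called Pareto eigenvalues, it can be exponential in $n$ [18]. For one Lorentz cone, Chen and Pan [6] used the analysis of Seeger and Torki [17] to bound a finite spectrum by $6n-5$, and by $3n-2$ when $A$ is symmetric.

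The experiments in [6] point in the opposite direction. Among 1000 random asymmetric matrices, their first Newton method found exactly one Lorentz eigenvalue in 681 cases for $n=3$, and in 916 cases for $n=9$. For symmetric matrices the figures were 399 and 659. The authors left this gap between theory and computation as a problem. It matters in practice, because a local method cannot tell whether further eigenvalues are absent or merely hard to find.

We treat the problem in two Gaussian models. Let $G$ have independent standard normal entries. In the *asymmetric model*, $A=G$ and we put $p=2$. In the *symmetric model*, $A=(G+G^T)/\sqrt2$ and we put $p=3$. Up to an isometry, every symmetric cone has the form
$$K=\mathbb R_+^{\,n-m}\times\prod_b K_b,\qquad m=\sum_b n_b, \tag{1.2}$$
where $K_b$ is irreducible of dimension $n_b\ge3$ [9]. This includes all products of Lorentz and positive semidefinite cones. Our results are as follows.

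- **Uniqueness (Theorem 4.3).** In both models, every symmetric cone with $m\ge1$ satisfies
$$\mathbb P(N>1)\le \mathbb EN-1\le C\,n^{p-1}/m^p .$$
So for large $n$ and $m=n$, any one eigenvalue is, with high probability, the whole spectrum.
- **Sharpness (Theorem 5.3).** Suppose that $m\le Ln^{1-1/p}$ and $n\ge n_0(L)$. Then $\mathbb EN\ge1+c(L)$ with $c(L)>0$. In the asymmetric model there are at least three eigenvalues with probability at least $c(L)$.
- **Boundedness (Theorem 6.1).** In the asymmetric model, every self-dual cone satisfies $\mathbb P(N>t)\le C\sqrt{\log t}/t$ for $t\ge2$.

The closest earlier work concerns *topological trivialization*, in which an external field reduces the number of equilibria of a random vector field on a sphere to two. Fyodorov and Le Doussal [12] found this for quadratic forms, and Fyodorov [10] for nongradient fields. See also [3], and Huang and Sellke [13] for products of a fixed number of spheres. The boundary eigenvectors of a single Lorentz cone are equilibria of this kind. Moreover, our critical values $n^{-1/3}$ and $n^{-1/2}$ of $m/n$ match the windows found for mean counts in [12] and [10].

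A general cone has no rotational symmetry and may have exponentially many faces. Determinant asymptotics such as [4] hold up to factors $e^{o(n)}$, which is too coarse here. We use exact formulas instead, and they show that the curvature of the cone acts as an external field. The nonuniqueness and boundedness results concern typical matrices and do not follow from the mean count.

Section 2 collects the tools. Section 3 counts solutions through a normal equation. Sections 4, 5 and 6 prove the three results in turn, and Section 7 states what remains open.

Throughout, $\Pi$ is the metric projection onto $K$, and $\varphi$ is the standard normal density. Random vectors denoted by $g$ are standard Gaussian. A scalar added to a matrix means that multiple of $I$, and $s_\pm=\max\{\pm s,0\}$. The positive constants $c,C$ may change from line to line. They are absolute, except in Section 5, where they may depend on $L$.

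## 2. PRELIMINARIES

We need the Kac–Rice formula [2] for maps that are only Lipschitz.

**Lemma 2.1.** *Let $\mathcal U$ be a $d$-dimensional $C^1$ submanifold of a Euclidean space. Let $F(u)=a(u)+T(u)A\in\mathbb R^d$, where $a$ and $T$ are locally Lipschitz and each $T(u)$ is a surjective linear map on the matrix space of the model. Let $p_u$ be the density of $F(u)$. For Borel $\psi\ge0$,*
$$\mathbb E\sum_{F(u)=0}\psi(u,A)=\int_{\mathcal U}p_u(0)\,\mathbb E\big[\psi(u,A)\,|\det DF(u)|\ \big|\ F(u)=0\big]\,du .$$
*In particular, almost surely no zero lies in a prescribed null set, and $DF$ exists and is invertible at every zero.*

*Proof.* Locally in $u$, split the standard Gaussian coordinates of $A$ as $(\omega_1,\omega_2)$, with $\omega_1\in\mathbb R^d$, so that the corresponding block $T_1(u)$ is invertible. Then $F(u)=0$ reads $\omega_1=f(u):=-T_1^{-1}(a+T_2\omega_2)$. At such points $Df=-T_1^{-1}DF$, wherever $a$ and $T$ are differentiable. Given $\omega_2$, the density of $F(u)$ at zero is the density of $\omega_1$ at $f(u)$ divided by $|\det T_1|$. Apply the area formula [8] to $f$ and average over $\omega_2$. $\square$

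The gradient of $\frac12\|\Pi z\|^2$ is $\Pi z$. Hence $\mathcal N=\{z:\|\Pi z\|=1\}$ is a $C^1$ hypersurface with unit normal $x=\Pi z$. Put $w=z-x$. By Moreau's decomposition, $(x,w)$ runs through all orthogonal pairs with $x\in K$, $\|x\|=1$ and $w\in-K^*$.

By Rademacher's theorem and homogeneity, $V=D\Pi(z)$ exists almost everywhere on $\mathcal N$. It is symmetric, with $0\preceq V\preceq I$ and $Vx=x$. Let $v_1,\dots,v_k$ be its nonzero eigenvalues on $x^\perp$, and define
$$h_i=\frac{1-v_i}{v_i},\qquad H=\operatorname{diag}(h_i),\qquad \nu(dz)=(2\pi)^{-(n-1)/2}e^{-\|w\|^2/2}\prod_i v_i\,dz .$$
The next change of variables is the one behind conic Steiner formulas; compare [16].

**Lemma 2.2.** *For Borel $f\ge0$,*
$$\mathbb E[f(g);\,\Pi g\ne0]=\int_{\mathcal N}\int_0^\infty f(\rho x+w)\,\varphi(\rho)\det(\rho+H)\,d\rho\,\nu(dz).$$
*The nonzero eigenvalues of $D\Pi(\rho x+w)$ on $x^\perp$ are $\rho/(\rho+h_i)$.*

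*Proof.* The map $(z,\rho)\mapsto\rho x+w$ is a locally bi-Lipschitz bijection onto $\{\Pi g\neq0\}$. Its derivative sends $(h,s)\in x^\perp\times\mathbb R$ to $(I-V+\rho V)h+sx$, and has determinant $\det(\rho+H)\prod v_i$. The last claim follows by differentiating $\Pi(\rho x+w)=\rho x$. $\square$

We measure the curvature of $K$ by
$$\kappa(g)=\operatorname{tr}\big(D\Pi(g)-D\Pi(g)^2\big)\ge0 .$$
It vanishes almost everywhere when $K$ is polyhedral.

We next recall some facts from [9]. Each $K_b$ in (1.2) is isometric to the cone of squares of a simple Euclidean Jordan algebra with the trace inner product. If the rank is $\ell\ge2$ and the Peirce constant is $a$, then $n_b=\ell+a\ell(\ell-1)/2$, so $a\ell^2/4\le n_b\le a\ell^2$. For $z=\sum\lambda_ic_i$, the multiplication operator $L_z$ acts on the $(i,j)$ Peirce space as $(\lambda_i+\lambda_j)/2$.

The projection is $\Pi z=(z+|z|)/2$. Differentiating $|z|^2=z^2$ at an invertible $z$ gives
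$$2D\Pi(z)=I+L_{|z|}^{-1}L_z. \tag{2.1}$$

**Lemma 2.3.** (a) *For the cone (1.2) with $m\ge1$, we have $\mathbb E(1+\kappa(g))^{-p}\le Cm^{-p}$ for $p=2,3$.*

(b) *In one factor $K_b$ of rank $\ell$, let $\delta=\min_i|\lambda_i(g)|$. Then $\mathbb P(\delta\le t)\le\ell t$, and for every $\Delta$,*
$$\|\Pi(g+\Delta)-\Pi g-D\Pi(g)\Delta\|\le\|\Delta\|^{3/2}\delta^{-1/2}.$$

*Proof.* (a) In one factor, put $\Lambda=\max|\lambda_i(g)|$. By (2.1), its contribution to $\kappa$ is
$$\kappa_b=a\sum_{\lambda_i>0>\lambda_j}\frac{\lambda_i|\lambda_j|}{(\lambda_i+|\lambda_j|)^2}\ \ge\ \frac{a\,\|\Pi g\|^2\,\|\Pi(-g)\|^2}{4\Lambda^4}.$$
Outside an event of probability $Ce^{-ca\ell}$ we have $\Lambda\le C\sqrt{a\ell}$. For Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$ this is the usual norm bound [19]. For Lorentz cones and the exceptional cone it follows from $\Lambda\le\|g\|$. By Gaussian concentration, $\|\Pi(\pm g)\|^2\ge n_b/4$ outside an event of probability $Ce^{-cn_b}$. Hence, for some $c_0>0$,
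$$p_b:=\mathbb P(\kappa_b<c_0n_b)\le Ce^{-c\sqrt{n_b}}.$$
There are finitely many simple algebras of each dimension, and each has $\mathbb P(\kappa_b>0)>0$. After decreasing $c_0$, we therefore also have $p_b\le1-c_0$ for all of them.

The sum $S=\sum_bn_b\mathbf 1\{\kappa_b\ge c_0n_b\}$ has independent terms and mean at least $c_0m$. Rosenthal's inequality gives
$$\mathbb E|S-\mathbb ES|^6\le C\Big[\Big(\sum n_b^2p_b\Big)^3+\sum n_b^6p_b\Big]\le Cm^3 .$$
Since $\kappa\ge c_0S$, we get $\mathbb P(\kappa<c_0^2m/2)\le Cm^{-3}$, which proves (a).

(b) Let $r$ be the remainder and put $\Delta'=|g+\Delta|-|g|$. Then $\|\Delta'\|\le\|\Delta\|$, because $2\Pi-I$ is nonexpansive. Expanding $|g+\Delta|^2=(g+\Delta)^2$ and using (2.1) gives $4L_{|g|}r=\Delta^2-\Delta'^2$. Thus $\|r\|\le\|\Delta\|^2/(2\delta)$. Taking the geometric mean with $\|r\|\le2\|\Delta\|$ proves the remainder bound.

For the probability bound we use a rotation argument in the manner of Kane [15]. Put $g(\alpha)=g\cos\alpha+\tilde g\sin\alpha$, with $\tilde g$ an independent copy of $g$. Almost surely its eigenvalues are simple except at finitely many $\alpha\in[0,2\pi)$. Its characteristic polynomial at a fixed level is a trigonometric polynomial of degree at most $\ell$. So almost every level is attained at most $2\ell$ times, and
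$$\int_0^{2\pi}\sum_i|\lambda_i'(\alpha)|\,\mathbf 1\{|\lambda_i(\alpha)|\le t\}\,d\alpha\le4\ell t .$$
Here $\lambda_i'=\langle c_i(\alpha),g'(\alpha)\rangle$, where $\|c_i\|=1$ and $g'(\alpha)$ is independent of $g(\alpha)$. The left side therefore has mean $\sqrt{8\pi}\,\mathbb E\#\{i:|\lambda_i(g)|\le t\}$. $\square$

## 3. THE NORMAL EQUATION AND THE MEAN NUMBER OF SOLUTIONS

Put $B=-A$, which has the same law as $A$, and $\mu=-\lambda$. The solutions of (1.1) correspond bijectively to the zeros of
$$F(z,\mu)=\mu x+w-Bx,\qquad (z,\mu)\in\mathcal N\times\mathbb R. \tag{3.1}$$
This is the normal equation of [6] with a different normalization. We orient $\mathcal N\times\mathbb R$ by identifying a tangent vector $(h,s)$ with $h+sx$.

The derivative of $F$ sends $(h,s)$ to $sx+(I-V+\mu V-BV)h$. It fixes $x$ and $\ker V$, so
$$\det DF=\det(\mu+H-B')\prod_iv_i, \tag{3.2}$$
where $B'$ is the compression of $B$ to the $k$-dimensional space $V(x^\perp)$. The matrix $B'$ follows the same model in dimension $k$ and is independent of $Bx$.

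Call a zero *negative* if $\det DF<0$ there, and let $N_-$ be the number of negative zeros. For the orthant, a parity statement like the following one appears in [1].

**Proposition 3.1.** *For every proper cone, almost surely $N$ is finite and $N=1+2N_-$. In the asymmetric model, $|\sigma(A,K)|=N$ almost surely.*

*Proof.* By separation, there is a unit vector $e\in\operatorname{int}K\cap\operatorname{int}K^*$. Consider the homotopy $\mu x+w-tBx-(1-t)e$ for $0\le t\le1$. Its zeros satisfy $\mu^2+\|w\|^2\le(1+\|B\|)^2$, so they lie in a compact set.

At $t=0$, a zero has $\mu=\langle e,x\rangle>0$, and hence $\mu x=\Pi e=e$. So the only zero is $(e,1)$, where the Jacobian equals one. Thus $F$ has degree one. By Lemma 2.1, almost surely every zero is isolated and has local degree $\operatorname{sign}\det DF$. This proves the first claim.

Distinct unit vectors $x,x'\in K$ are linearly independent. In the asymmetric model $B\mapsto(Bx,Bx')$ is therefore surjective. Apply Lemma 2.1 to pairs of zeros with $x\ne x'$, and to the null set $\{\mu=\mu'\}$. $\square$

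Define a random $k\times k$ matrix $Z$ as follows. In the asymmetric model, $Z=G$. In the symmetric model, $Z=W+\xi I$, where $W=(G+G^T)/\sqrt2$ and $\xi$ is an independent standard normal variable. The covariances $\mathbb EZ_{ij}Z_{i'j'}$ are respectively
$$\delta_{ii'}\delta_{jj'}\qquad\text{and}\qquad\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{i'j}+\delta_{ij}\delta_{i'j'} .$$
Both are symmetric in $j,j'$, whereas $\partial_{ij}\partial_{i'j'}\det$ is antisymmetric in $j,j'$. Hence $\det$ is annihilated by the operator $\mathcal Df=\frac12\mathbb E\,D^2f[Z,Z]$. In particular $\mathbb E\det(M+Z)=\det M$ for diagonal $M$. Put
$$\mathcal L(M)=\mathbb E|\det(M+Z)|-|\det M|\ \ge0,$$
with $\mathcal L=0$ when $k=0$.

**Proposition 3.2.** *For every proper cone, in both models,*
$$\mathbb EN-1=\int_{\mathcal N}\int_{\mathbb R}\varphi(\rho)\big[\mathcal L(\rho+H)+2(\det(\rho+H))_-\big]\,d\rho\,\nu(dz). \tag{3.3}$$
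*In the asymmetric model, the integral over a Borel subset of $\mathcal N\times\mathbb R$ is twice the mean number of negative zeros in that subset.*

*Proof.* Apply Lemma 2.1 and (3.2) to $2N_-$. The component of $Bx$ in $x^\perp$ is standard Gaussian. The independent component $\langle x,Bx\rangle$ has variance one in the asymmetric model and two in the symmetric model. In the latter case write it as $\rho+\xi$, with independent standard normal terms, and absorb $\xi$ into $Z$. Finally, $2\,\mathbb E(\det(M+Z))_-=\mathcal L(M)+2(\det M)_-$. $\square$

## 4. UNIQUENESS RESULTS

We first compute $\mathcal L(M)$ as the expected local time of the determinant at zero, as in Tanaka's formula. Integration over a kernel vector is used in a related way in [11].

**Proposition 4.1.** *Let $M=\operatorname{diag}(M_1,\dots,M_k)$ be real, and let $\xi_1,\dots,\xi_k$ be independent standard normal variables.*

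(a) *In the asymmetric model, with $a_i=(M_i^2+t)^{1/2}$ and $\eta_i=\xi_i/a_i$,*
$$\mathcal L(M)=\int_0^\infty t\prod_ia_i\ \mathbb E\Big[\mathbf 1_{\{\|\eta\|\ge1\}}\,e^{-t\|\eta\|^2/2}\sum_i\frac{\eta_i^2}{a_i^2}\Big]dt. \tag{4.1}$$

(b) *In the symmetric model, with $\zeta=u+\mathrm is$, $t=|\zeta|^2$, $b_i=((M_i+2u)^2+t)^{1/2}$ and $\eta_i=\xi_i/b_i$,*
$$\mathcal L(M)=\frac8\pi\int_{\mathbb R}\int_0^\infty s^4\prod_i\frac{|M_i+\zeta|^2}{b_i}\ \mathbb E\Big[\mathbf 1_{\{\|\eta\|\ge1\}}\,e^{-t\|\eta\|^2/2}\Big|\sum_i\frac{\eta_i^2}{M_i+\zeta}\Big|^2\Big]ds\,du. \tag{4.2}$$

*Proof.* Since $\mathcal D\det=0$, Green's formula on the semialgebraic sets $\{\pm\det>0\}$ gives $\mathcal D|\det|=\Gamma\,\delta(\det)$ as distributions. Here $\delta(\det)$ is surface measure on the matrices of rank $k-1$, divided by $\|\nabla\det\|$, and $\Gamma(X)=\operatorname{Var}\operatorname{tr}(Z\operatorname{adj}X)$. On these matrices the adjugate has rank one, so $\Gamma=(2p-3)\|\operatorname{adj}X\|_F^2$.

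In both matrix spaces we have the identity of measures
$$\delta(\det X)=\tfrac12\int_{S^{k-1}}\delta(Xv)\,dv .$$
To check it, write $X=\left(\begin{smallmatrix}X_0&b\\ c^T&a\end{smallmatrix}\right)$ and $v=\pm(y,1)/\|(y,1)\|$. The right side becomes $\int\delta(X_0y+b)\,\delta(c^Ty+a)\,dy$. Both sides thus equal $\delta(a-c^TX_0^{-1}b)/|\det X_0|$, and neither charges $\{\det X_0=0\}$.

Put $X_\tau=M+\sqrt\tau Z$, and let $p_{\tau,v}$ be the density of $X_\tau v$ at zero. The heat equation now yields
$$\mathcal L(M)=\frac{2p-3}2\int_0^1\!\int_{S^{k-1}}p_{\tau,v}\ \mathbb E\big[\|\operatorname{adj}X_\tau\|_F^2\ \big|\ X_\tau v=0\big]\,dv\,d\tau. \tag{4.3}$$
We shall use two elementary facts. First, the compression of an invertible matrix $S$ to $v^\perp$ has determinant $(\det S)\,v^TS^{-1}v$. Second, the substitution $\eta=v/\sqrt\tau$ maps the domain of integration onto $\{\|\eta\|\ge1\}$, with
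$$\tau^{-k/2}\,dv\,d\tau=2\|\eta\|^{-2}d\eta. \tag{4.4}$$

(a) Here $p_{\tau,v}=(2\pi\tau)^{-k/2}e^{-\|Mv\|^2/(2\tau)}$. The restriction $Y$ of $X_\tau$ to $v^\perp$ is independent of $X_\tau v$, and $\|\operatorname{adj}X_\tau\|_F^2=\det(Y^TY)$ when $X_\tau v=0$. Let $e_j$ be the elementary symmetric functions of the squared singular values of $M|_{v^\perp}$. The Cauchy–Binet formula gives
$$\mathbb E\det(Y^TY)=\sum_j(j+1)!\,\tau^je_{k-1-j}=\int_0^\infty\frac t{\tau^2}e^{-t/\tau}\det(M^2+t)\,v^T(M^2+t)^{-1}v\,dt .$$
Substitution into (4.3), followed by (4.4), gives (4.1).

(b) Put $\bar M=v^TMv$. Since $Zv$ has covariance $I+2vv^T$,
$$p_{\tau,v}=3^{-1/2}(2\pi\tau)^{-k/2}\exp\Big(-\frac{\|Mv\|^2}{2\tau}+\frac{\bar M^2}{3\tau}\Big).$$
Let $M'$ be the compression of $M$ to $v^\perp$. Given $X_\tau v=0$, the compression of $X_\tau$ has the law of $M'+\lambda+\sqrt\tau W$, with an independent $\lambda\sim\mathrm N(-\bar M/3,\,2\tau/3)$. Its squared determinant is $\|\operatorname{adj}X_\tau\|_F^2$. We claim that
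$$\mathbb E\det(M'+\lambda+\sqrt\tau W)^2=\mathbb E|\det(M'+u+\mathrm is)|^2, \tag{4.5}$$
where $u\sim\mathrm N(-\bar M/3,\,\tau/6)$ and $s$ is the norm of an independent $\mathrm N(0,\frac\tau2I_5)$ vector.

This is a form of the duality of Brézin and Hikami [5], and it can be checked directly. Let $y_i$ be the eigenvalues of $M'$, and put $q_i=(y_i+u)^2+s^2$ and $P=\prod q_i$. On spectral functions, the generator associated with $W$ is
$$\sum_i\partial_i^2+\sum_{i<j}\frac{\partial_i-\partial_j}{y_i-y_j}.$$
Both this operator and $\frac14(\partial_s^2+4s^{-1}\partial_s-\partial_u^2)$ send $P$ to
$$2P\Big(\sum_i\frac1{q_i}+\sum_{i<j}\frac{s^2-(y_i+u)(y_j+u)}{q_iq_j}\Big).$$
The two operators commute, so their exponentials agree on the polynomial $P$. Apply $\exp(\tau\partial_u^2/3)$ and evaluate at $u=-\bar M/3$, $s=0$. This proves (4.5).

The product of $p_{\tau,v}$ and the density of $(u,s)$ is
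$$\frac8{3\pi}\,\tau^{-3}s^4\,(2\pi\tau)^{-k/2}\exp\Big(-\frac{\|(M+2u)v\|^2}{2\tau}-\frac{|\zeta|^2}\tau\Big).$$
Insert this and $\det(M'+\zeta)=\det(M+\zeta)\,v^T(M+\zeta)^{-1}v$ into (4.3). Then (4.4) gives (4.2). $\square$

**Lemma 4.2.** *In both models, with $a_i=(M_i^2+t)^{1/2}$,*
$$\mathcal L(M)\le Ck^{p-2}\int_0^\infty t^{p-1}e^{-t/2}\prod_ja_j\sum_ia_i^{-2p}\,dt .$$

*Proof.* In (4.1) and (4.2), bound the indicator times the exponential by $e^{-t/2}$. This settles the case $p=2$.

For $p=3$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big|\sum_i\frac{\eta_i^2}{M_i+\zeta}\Big|^2\le3k\sum_i\frac1{b_i^4|M_i+\zeta|^2},\qquad |M_j+\zeta|^2=M_j(M_j+2u)+t\le a_jb_j .$$
The integrand in (4.2) is thus at most $3kt^2e^{-t/2}\sum_ib_i^{-5}\prod_{j\ne i}a_j$. Now use $a_i\le b_i+2|u|\le3b_i$ and integrate in polar coordinates. $\square$

**Theorem 4.3.** *For every proper cone $K\subset\mathbb R^n$, in both Gaussian models,*
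$$\mathbb P(N>1)\le\mathbb EN-1\le Cn^{p-1}\,\mathbb E(1+\kappa(g))^{-p}.$$
*For a symmetric cone (1.2) with $m\ge1$, the right side is at most $Cn/m^2$ in the asymmetric model and $Cn^2/m^3$ in the symmetric model.*

*Proof.* Insert Lemma 4.2 into (3.3). Substitute $\rho+\mathrm i\sqrt t=Re^{\mathrm i\theta}$ with $0<\theta<\pi$, so that
$$\varphi(\rho)e^{-t/2}\,d\rho\,dt=2\varphi(R)R^2\sin\theta\,dR\,d\theta .$$
Put $\gamma_i=R/(R+h_i)$. By Lemma 2.2, $\kappa=\kappa(Rx+w)=\sum\gamma_i(1-\gamma_i)$. Moreover
$$a_i=|Re^{\mathrm i\theta}+h_i|=(R+h_i)d_i,\qquad d_i^2=1-4\gamma_i(1-\gamma_i)\sin^2(\theta/2).$$
It follows that
$$\int_{\mathbb R}\varphi(\rho)\mathcal L(\rho+H)\,d\rho\le Cn^{p-2}\int_0^\infty\!\varphi(R)\det(R+H)\int_0^\pi\sum_i\Big(\frac{\sin\theta}{d_i}\Big)^{2p-1}\prod_{j\ne i}d_j\ d\theta\,dR .$$
Since $d_i\ge\cos(\theta/2)$, we have $\sin\theta/d_i\le\theta$. Also
$$\prod_{j\ne i}d_j\le\exp\big(-2(\kappa-\tfrac14)\sin^2(\theta/2)\big)\le2e^{-2\kappa\theta^2/\pi^2}.$$
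The integral over $\theta$ is therefore at most $Cn(1+\kappa)^{-p}$.

The other term in (3.3) vanishes for $\rho>0$. For $\rho=-R$ we have
$$|\det(H-R)|=\det(R+H)\prod_i|1-2\gamma_i|\le\det(R+H)\,e^{-2\kappa}.$$
Lemma 2.2 turns both bounds into Gaussian expectations, which proves the general estimate. Lemma 2.3(a) gives the last assertion. $\square$

**Remark 4.4.** For symmetric $A$, the solutions of (1.1) are the stationary points of $\langle x,Ax\rangle$ on the unit vectors of $K$. When $N=1$, any method that reaches a stationary point, such as the projected gradient method studied for the orthant in [14], reaches the global minimum.

## 5. SHARPNESS OF THE THRESHOLDS

In this section $K$ is the cone (1.2), $\varepsilon=n^{-1/p}$, and $m\le Ln\varepsilon$ for a fixed $L\ge1$. We take $n$ large in terms of $L$.

Let $k_0(g)$ be the number of positive coordinates of $g$ in the orthant factor. Let $\Omega$ be the set of $g$ with
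$$\|g\|^2\le2n,\qquad\big|\|\Pi g\|^2-n/2\big|\le(L+10)n\varepsilon,\qquad|k_0(g)-n/2|\le(L+10)n\varepsilon .$$
The variable $k_0$ is binomial. The variable $\|\Pi g\|^2$ has mean $n/2$ and, by the Poincaré inequality, variance at most $2n$. Hence $\mathbb P(g\in\Omega)\ge1/2$.

**Proposition 5.1.** *For almost every $g=\rho x+w\in\Omega$, where $\rho=\|\Pi g\|$, the matrix $M=\rho+H$ satisfies $\mathcal L(M)\ge c\det M$.*

*Proof.* By Lemma 2.2, $M$ has size at most $k_0+m$. All $M_i$ are at least $\rho$, and at least $k_0-1$ of them equal $\rho$. Thus $\sum M_i^{-2}=1+O(\varepsilon)$.

In (4.1), restrict to $\sqrt n\le t\le2\sqrt n$. Then $\prod a_i=e^{t/2+O(1)}\det M$. The variable $\|\eta\|^2$ is a sum of independent $\chi_1^2$ variables with weights $O(1/n)$. It has mean $1+O(n^{-1/2})$ and variance of order $1/n$. By the Berry–Esseen theorem, it lies in $[1,1+n^{-1/2}]$ with probability at least $c$. Also $\sum\eta_i^2/a_i^2\ge c/n$ with probability $1-o(1)$. The integrand is therefore at least $cn^{-1/2}\det M$ on an interval of length $\sqrt n$.

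In (4.2), restrict to $D\le-un^{-1/6}\le2D$ and $1\le sn^{-1/6}\le2$, where $D$ is large in terms of $L$. Then $t$ has order $1/\varepsilon$, and $|u|/M_i=O(\varepsilon)$. Hence
$$\log\frac{|M_i+\zeta|^2}{M_ib_i}=\log\Big(1+\frac t{M_i(M_i+2u)}\Big)-\frac12\log\Big(1+\frac t{(M_i+2u)^2}\Big)=\frac t{2M_i^2}(1+O(\varepsilon)).$$
So the product in (4.2) is $e^{t/2+O(1)}\det M$. By the choice of $D$,
$$1+2\varepsilon\le\frac{k_0-1}{(\rho+2u)^2+t}\le\mathbb E\|\eta\|^2\le1+C\varepsilon .$$
The standard deviation of $\|\eta\|^2$ is $O(n^{-1/2})=o(\varepsilon)$. With probability $1-o(1)$ we therefore have $1\le\|\eta\|^2\le1+C\varepsilon$, and also $\operatorname{Re}\sum\eta_i^2/(M_i+\zeta)\ge cn^{-1/2}$. The integrand is at least $cn^{-1/3}\det M$ on a region of area $Dn^{1/3}$. $\square$

A mean count can be carried by rare matrices, so we also need a second moment. The zeros of (3.1) with $\mu>0$ correspond, through $g=\mu x+w$, to the solutions of
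$$g=B\,\Pi g/\|\Pi g\|. \tag{5.1}$$
Let $N_\Omega$ be the number of these solutions in $\Omega$.

**Proposition 5.2.** *In the asymmetric model, $\mathbb E\,N_\Omega(N_\Omega-1)\le C$.*

*Proof.* For $g,g'\in\Omega$ write $\Pi g=\mu x$ and $\Pi g'=\mu'x'$, with unit vectors $x,x'$. Distinct solutions have $x\neq x'$. Put
$$Q=\langle x,x'\rangle\in[0,1),\qquad s=\sqrt{1-Q^2},\qquad U=D\Pi(g)-xx^T,\qquad J=I-UB/\mu .$$
The Jacobian of (5.1) is $\det(I-BU/\mu)=\det J$. Let $\Phi_q$ be the joint density of two standard Gaussian vectors with cross-covariance $qI$. Apply Lemma 2.1 to pairs, bound the product of the two Jacobians by the mean of their squares, and use symmetry. This gives
$$\mathbb E\,N_\Omega(N_\Omega-1)\le\iint_{\Omega^2}\Phi_Q(g,g')\ \mathbb E[(\det J)^2\mid Bx=g,\ Bx'=g']\,dg\,dg'. \tag{5.2}$$

*Step 1: the determinant.* Let $P$ be the orthogonal projection onto $x^\perp$. Put
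$$f=Px'/s,\qquad\Delta=g'-g,\qquad r=\Pi g'-\Pi g-D\Pi(g)\Delta .$$
Under the conditioning, $Bf=(g'-Qg)/s$. Since $D\Pi(g)g=\Pi g$, we have $Ug=0$ and $Ug'=\mu'sf-Pr$. Hence
$$y:=Jf=(1-\mu'/\mu)f+\frac{Pr}{s\mu} \tag{5.3}$$
is deterministic. Put $y_1=\langle y,f\rangle$.

The space $E=\operatorname{range}U+\mathbb Rf\subset x^\perp$ contains the range of $J-I$, so $\det J=\det J|_E$. Complete $f$ to an orthonormal basis $f,f_1,\dots,f_l$ of $E$. Then $l\le k_0+m\le\mu^2(1+C/\sqrt n)$. The columns $Jf_i$ equal $f_i$ plus independent centered Gaussian vectors of covariance at most $\mu^{-2}I$.

Expand the determinant according to the set $\mathcal S$ of columns in which the Gaussian part is chosen. The terms are orthogonal in $L^2$. Computing a volume by successive heights, we see that a term with $|\mathcal S|=j$ has second moment at most
$$j!\,\mu^{-2j}\Big(y_1^2+\sum_{i\in \mathcal S}\langle y,f_i\rangle^2\Big).$$
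The falling factorials satisfy $(l)_j\,\mu^{-2j}\le\exp\big(Cj/\sqrt n-j(j-1)/(2n)\big)$. So the conditional expectation in (5.2) is at most
$$\sum_j\mu^{-2j}\big[(l)_j\,y_1^2+j\,(l)_{j-1}\|y\|^2\big]\le C\,\Theta,\qquad\Theta:=\sqrt n\,y_1^2+\|y\|^2. \tag{5.4}$$

*Step 2: freeing the correlation.* The correlation $Q$ depends on $(g,g')$. Write $Q=\tanh\tau_0$. We claim that
$$\Phi_Q(g,g')\le C\sqrt n\int_{|\tau-\tau_0|\le n^{-1/2}}\Phi_{\tanh\tau}(g,g')\,d\tau. \tag{5.5}$$
Up to a constant, the logarithm of the integrand is
$$\psi(\tau)=n\log\cosh\tau-\tfrac18\|g+g'\|^2e^{-2\tau}-\tfrac18\|\Delta\|^2e^{2\tau},$$
and $\|g+g'\|^2\le8n$. If $\|\Delta\|^2e^{2\tau_0}$ exceeds a large constant times $n$, then $\psi$ decreases on the interval. Otherwise $\psi''\ge-Cn$ there. In both cases $\psi\ge\psi(\tau_0)-C$ on one half of the interval, which proves (5.5).

Let $\mathbb E_\tau$ and $\mathbb P_\tau$ refer to the density $\Phi_q$ with $q=\tanh\tau$. Let $\mathcal E$ be the event that $g,g'\in\Omega$ and $|\tau_0-\tau|\le n^{-1/2}$. By (5.2), (5.4) and (5.5),
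$$\mathbb E\,N_\Omega(N_\Omega-1)\le C\int_{-1}^\infty\mathbb E_\tau[\sqrt n\,\Theta;\,\mathcal E]\,d\tau. \tag{5.6}$$

*Step 3: moments of $\Theta$.* Put $\beta=\sqrt{1-q^2}$ and $\omega=\beta\sqrt n$. For $\tau\ge-1$, the number $1-q$ has order $\beta^2$. Define
$$T=\frac{\|\Delta\|}{\omega},\qquad Y=\sum\|\Delta_b\|\,\|r_b\|,\qquad S=\frac Y{\beta^2\sqrt n},$$
where the sum runs over all irreducible factors of $K$, including the half-lines. Each moment of $T$ is bounded by a constant.

In each factor $\Pi$ is nonexpansive and $\|r_b\|\le2\|\Delta_b\|$. Thus $\|r\|^2\le2Y$ and $|\langle\Pi g'-\Pi g,r\rangle|\le Y$. With $w'=g'-\Pi g'$, we also have
$$0\le\mu\langle x,r\rangle=-\langle\Pi g,w'\rangle\le\langle\Pi g'-\Pi g,\,w'-w\rangle\le\|\Delta\|^2 .$$
Since $f=P(\Pi g'-\Pi g)/(\mu's)$, formula (5.3) gives
$$|y_1|\le\frac{\|\Delta\|}\mu+\frac{Y+\|\Delta\|^3/\mu}{\mu\mu's^2},\qquad\|y\|^2\le\frac{2\|\Delta\|^2}{\mu^2}+\frac{4Y}{\mu^2s^2}.$$
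On $\mathcal E$, $s$ has order $\beta$, and $\mu,\mu'$ have order $\sqrt n$. Hence on $\mathcal E$,
$$\sqrt n\,\Theta\le C\big(S^2+S+\omega^2(1+T^6)\big). \tag{5.7}$$

We next show that
$$\|S\|_{L^4}\le C(1+\omega),\qquad\mathbb E_\tau S\le C(\omega+\sqrt\omega). \tag{5.8}$$
For an orthant coordinate, $r_i=0$ unless $|g_i+g_i'|\le|\Delta_i|$. The sum $g_i+g_i'$ is independent of $\Delta_i$ and has bounded density. So each of the first four moments of $|\Delta_ir_i|/\beta^2$ is at most $C\beta$. By independence, the orthant contributes at most $C\omega$ to $\mathbb E_\tau S$ and at most $C(1+\omega)$ to $\|S\|_{L^4}$.

The other factors contribute at most $Cm/\sqrt n\le C$ to $\|S\|_{L^4}$, because $\|r_b\|\le2\|\Delta_b\|$. For their mean, use Lemma 2.3(b), Hölder's inequality and $\ell\le2\sqrt{n_b}$:
$$\mathbb E_\tau\|\Delta_b\|\|r_b\|\le\big(\mathbb E_\tau\|\Delta_b\|^{15/2}\big)^{1/3}\big(\mathbb E\,\delta^{-3/4}\big)^{2/3}\le C\beta^2n_b(\beta n_b)^{1/2}.$$
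Since $\sum n_b\le L\sqrt n$, this proves (5.8).

For $\omega\le1$, interpolation gives $\mathbb E_\tau S^2\le(\mathbb E_\tau S)^{2/3}(\mathbb E_\tau S^4)^{1/3}\le C\omega^{1/3}$. The integrand in (5.6) is then at most $C\omega^{1/3}$.

*Step 4: distant pairs.* Let $\omega\ge1$. On $\mathcal E$,
$$\|\Pi g'-\Pi g\|^2\ge2\mu\mu'(1-Q)\ge(1-q)(n-C\sqrt n).$$
For an orthant coordinate, on the other hand,
$$\mathbb E_\tau\big((g_i')_+-(g_i)_+\big)^2=1-q-2\,\mathbb E_\tau(g_i)_+(g_i')_-\le(1-q)(1-c\beta).$$
To see the inequality, write $g_i'=qg_i+\beta\xi$ and restrict to $\beta/2\le g_i\le\beta$ and $\xi\le-2$.

The orthant part of $\|\Pi g'-\Pi g\|^2/(1-q)$ thus has mean at most $n-c\omega\sqrt n$. It is a sum of independent terms with bounded moments, so its centered $L^8$ norm is at most $C\sqrt n$. The remaining part has $L^8$ norm at most $Cm\le C\sqrt n$. Markov's inequality gives $\mathbb P_\tau(\mathcal E)\le C\omega^{-8}$. By (5.7), (5.8) and the Cauchy–Schwarz inequality, the integrand in (5.6) is at most $C\omega^{-2}$.

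Finally, $\omega$ has order $\sqrt n\,e^{-\tau}$. So (5.6) is at most $C\int_0^\infty\min\{\omega^{1/3},\omega^{-2}\}\,d\omega/\omega$, which is finite. $\square$

**Theorem 5.3.** *For each $L\ge1$ there are $c(L)>0$ and $n_0(L)$ such that the following holds for every symmetric cone (1.2) with $n\ge n_0(L)$ and $m\le Ln^{1-1/p}$.*

(a) *In both models, $\mathbb EN\ge1+c(L)$.*

(b) *In the asymmetric model, $\mathbb P(|\sigma(A,K)|\ge3)\ge c(L)$.*

*Proof.* By Proposition 5.1 and Lemma 2.2, the part of (3.3) with $\rho>0$ and $\rho x+w\in\Omega$ is at least $c$. This proves (a).

In the asymmetric model, it also shows that the number $X\le N_\Omega$ of negative solutions in $\Omega$ has $\mathbb EX\ge c$. By Proposition 5.2,
$$\mathbb EX^2\le1+2\,\mathbb E\,N_\Omega(N_\Omega-1)\le C .$$
Hence $\mathbb P(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$, and Proposition 3.1 gives (b). $\square$

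Theorems 4.3 and 5.3, applied to subsequences, give the thresholds.

**Corollary 5.4.** *Consider any sequence of symmetric cones with $n\to\infty$. In the asymmetric model,*
$$\mathbb P(|\sigma(A,K)|=1)\to1\iff m/\sqrt n\to\infty .$$
*In the symmetric model, $\mathbb EN\to1$ if and only if $m/n^{2/3}\to\infty$, and in that case $\mathbb P(|\sigma(A,K)|=1)\to1$.*

## 6. BOUNDEDNESS FOR SELF-DUAL CONES

Let $G_j$ be a $j\times j$ matrix with independent standard normal entries, and let $\varrho_j$ be the mean density of its real eigenvalues. Put $c_j=\int_0^\infty\varphi(\rho)\rho^j\,d\rho$. We use the following results of Edelman, Kostlan and Shub [7]:
$$\varphi(\mu)\,\mathbb E|\det(\mu-G_j)|=2c_j\,\varrho_{j+1}(\mu),\qquad\varrho_j\le C,\qquad E_j:=\int\varrho_j\sim\sqrt{2j/\pi}. \tag{6.1}$$
The uniform bound follows from their explicit formula, which bounds $\varrho_j(\mu)$ by $(2\pi)^{-1/2}$ plus half the $\chi_j$ density at $|\mu|$.

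**Theorem 6.1.** *In the asymmetric model, for every $n$ and every self-dual cone $K\subset\mathbb R^n$,*
$$\mathbb P(N>t)\le C\,\frac{\sqrt{\log t}}t\qquad(t\ge2).$$

*Proof.* We first find a direction well correlated with $\Pi g$. By self-duality, $f(g)=2\Pi g-g=\Pi g+\Pi(-g)$ is even, with $\|f(g)\|=\|g\|$ and $\|Df\|_F^2\le n$. An even function has no Hermite component of degree one, so the Poincaré inequality holds for it with constant $\frac12$. Thus $n-\|\mathbb Ef\|^2\le n/2$, that is, $\|\mathbb E\,\Pi g\|^2\ge n/8$.

Let $e$ be the unit vector in the direction of $\mathbb E\,\Pi g$. By Gaussian concentration, $\langle e,\Pi g\rangle\ge\sqrt n/4$ and $\|\Pi g\|\le\sqrt n$ outside an event of probability $Ce^{-cn}$. Hence, outside that event,
$$\alpha:=\langle e,\Pi g\rangle/\|\Pi g\|\ge1/4. \tag{6.2}$$

Next fix $z\in\mathcal N$, and put
$$q_z(\mu)=\varphi(\mu)\,\mathbb E|\det(\mu+H-G_k)|,\qquad I_z=\int_0^\infty\varphi(\rho)\det(\rho+H)\,d\rho .$$
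Expand both determinants in the nonnegative numbers $h_i$. With $h_{\mathcal S}=\prod_{i\in \mathcal S}h_i$, formula (6.1) gives
$$q_z\le2\sum_{\mathcal S}h_{\mathcal S}\,c_{k-|\mathcal S|}\,\varrho_{k-|\mathcal S|+1},\qquad I_z=\sum_{\mathcal S}h_{\mathcal S}\,c_{k-|\mathcal S|}.$$
Therefore
$$q_z\le CI_z,\qquad\int q_z\le C\sqrt n\,I_z. \tag{6.3}$$

We now count the solutions on the event $|\langle e,Be\rangle|\le T$, where $T\ge1$. Write $e=\alpha x+e'$ with $e'\perp x$. Given $Bx=\mu x+w$,
$$\langle e,Be\rangle=\alpha^2\mu+\alpha\langle e,w\rangle+\|e'\|\,\xi. \tag{6.4}$$
Here $\xi$ is the standard normal coordinate of $B$ along the rank-one matrix $ee'^T/\|e'\|$. If $e'=0$, take $\xi$ independent of $B$.

When the other coordinates are fixed, the determinant (3.2) is affine in $\xi$. For real $a,b$ we have $|a+b\xi|\le2(1+|\xi|)\,\mathbb E|a+b\xi|$. Lemma 2.1 therefore gives
$$\mathbb E\big[N;\,|\langle e,Be\rangle|\le T\big]\le2\int_{\mathcal N}\mathbb E_\xi\Big[(1+|\xi|)\int_{\mathcal I(z,\xi)}q_z(\mu)\,d\mu\Big]\nu(dz),$$
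where $\mathcal I(z,\xi)$ is the set of $\mu$ for which (6.4) lies in $[-T,T]$. This set has length at most $2T/\alpha^2$. By (6.3), Lemma 2.2 and (6.2), the right side is at most
$$C\,\mathbb E\big[\min\{T/\alpha^2,\sqrt n\};\,\Pi g\ne0\big]\le C\big(T+\sqrt n\,e^{-cn}\big)\le CT .$$
Since $\langle e,Be\rangle$ is standard normal, we obtain $\mathbb P(N>t)\le2e^{-T^2/2}+CT/t$. Take $T=\sqrt{2\log t}$. $\square$

**Remark 6.2.** For the orthant, consider a principal submatrix of order $j$. A real eigenvector of it has constant sign with probability $2^{1-j}$, and the other $n-j$ inequalities then hold with probability $2^{j-n}$. Thus, in the asymmetric model,
$$\mathbb EN=2^{1-n}\sum_j\binom njE_j\sim2\sqrt{n/\pi}.$$
Theorem 6.1 shows that this mean is carried by rare matrices. Theorem 5.3 shows that the Pareto eigenvalue nevertheless fails to be unique with probability bounded away from zero for large $n$.

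## 7. CONCLUSIONS

For large Gaussian matrices, the gap observed in [6] is real. Relative to any product of Lorentz cones of dimensions at least three, or to a positive semidefinite cone, the spectrum is a single point with probability $1-O(1/n)$ in both models. For asymmetric Gaussian matrices and symmetric cones, uniqueness with high probability is lost exactly when the nonpolyhedral dimension falls to order $\sqrt n$. Even then the spectrum stays bounded in probability.

Three questions remain open. In the symmetric model, the threshold $n^{2/3}$ is proved sharp only for the mean, and nonuniqueness in probability below it is not established. Theorem 6.1 is proved only in the asymmetric model. Finally, all our proofs use Gaussian entries, whereas the experiments in [6] use uniformly distributed ones.

## REFERENCES

[1] S. Adly, *The maximum number of Pareto eigenvalues of a real matrix of order four is 23*, arXiv:2607.29580.

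[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] D. Belius, J. Černý, S. Nakajima and M. A. Schmidt, *Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field*, Journal of Statistical Physics **186** (2022), article 12.

[4] G. Ben Arous, P. Bourgade and B. McKenna, *Exponential growth of random determinants beyond invariance*, Probability and Mathematical Physics **3** (2022), 731–789.

[5] E. Brézin and S. Hikami, *Characteristic polynomials of real symmetric random matrices*, Communications in Mathematical Physics **223** (2001), 363–382.

[6] J.-S. Chen and S. Pan, *Semismooth Newton methods for the cone spectrum of linear transformations relative to Lorentz cones*, Linear and Nonlinear Analysis **1** (2015), 13–36.

[7] A. Edelman, E. Kostlan and M. Shub, *How many eigenvalues of a random matrix are real?*, Journal of the American Mathematical Society **7** (1994), 247–267.

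[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[10] Y. V. Fyodorov, *Topology trivialization transition in random non-gradient autonomous ODE's on a sphere*, Journal of Statistical Mechanics (2016), 124003; arXiv:1610.04831.

[11] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[12] Y. V. Fyodorov and P. Le Doussal, *Topology trivialization and large deviations for the minimum in the simplest random optimization*, Journal of Statistical Physics **154** (2014), 466–490.

[13] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[14] J. J. Júdice, M. Raydan, S. S. Rosa and S. A. Santos, *On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm*, Numerical Algorithms **47** (2008), 391–407.

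[15] D. M. Kane, *The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions*, Computational Complexity **20** (2011), 389–412.

[16] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete & Computational Geometry **51** (2014), 926–963.

[17] A. Seeger and M. Torki, *On eigenvalues induced by a cone constraint*, Linear Algebra and its Applications **372** (2003), 181–206.

[18] A. Seeger and J. Vicente-Pérez, *On cardinality of Pareto spectra*, Electronic Journal of Linear Algebra **22** (2011), 758–766.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
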